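# Scoring the Runner-Up Can Make Whole-Page Policy Improvement Exponentially Slow

Claude

*Autonomous unpublished manuscript*

## Abstract

A generator that builds a page item by item can rarely afford to score every candidate. Whole-page policy improvement scores the $\kappa$ most probable candidates and $\kappa_{\mathrm r}\ge1$ random ones, and moves probability only among these. With exact scores, this update never lowers the expected page score, and its fully scored version converges in polynomially many rounds. We show that the polynomial rate does not survive partial scoring. We study exact updates at every partial page, with a uniform start, a fixed temperature and a fixed tie-breaking order. For every $\kappa\ge2$ and small $\varepsilon$, we construct constrained pages of length $L$, with $\mathrm{poly}(L/\varepsilon)$ candidates, on which the generator stays $\varepsilon$-suboptimal for $(c_0/\varepsilon)^{L-1}$ rounds with high probability. Here $c_0>0$ depends only on $\kappa$ and $\kappa_{\mathrm r}$, and the same instance is hard at every temperature. An upper bound shows that the exponent of $1/\varepsilon$ is correct up to an additive constant. With $\kappa=1$, or with a temperature that halves in every round, the number of rounds is polynomial again.

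## 1 Introduction

Generative re-ranking methods train a generator to select and order the items of a page. Qiu et al. [1] recently introduced whole-page policy improvement for this task. At each partial page, it reweights the next-item probabilities by the scores of completed pages. Suppose that scores lie in $[0,1]$, at most $n$ candidates are legal at a time, and the initial generator is uniform. For exact updates that score every candidate, their analysis bounds the optimality gap after $K$ rounds by

$$
\frac{L(1+\tau\log n)}{K},\tag{1}
$$

where $L$ is the page length and $\tau$ is the temperature.

Their algorithm scores only the $\kappa$ most probable candidates and $\kappa_{\mathrm r}$ uniformly drawn others. The experiments use $\kappa\in\{6,16\}$ and $\kappa_{\mathrm r}=2$. Qiu et al. prove that the exact partial update never lowers the expected score, but give no rate for it. Every candidate is scored with probability at least $1/n$ in every round, so one might expect (1) to lose a factor of about $n$.

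We show that the loss can be exponential in $L$. The cause is the choice of the scored set. A candidate can be scored often while it looks bad and rarely once it looks good. A runner-up with a tiny advantage enforces this by occupying the last of the top $\kappa$ places. Each position can then multiply the delay of the positions after it by about $1/\varepsilon$.

Our results concern exact updates from a uniform start. Our contributions are:

- We prove that for $\kappa\ge2$, small $\varepsilon$ and $n\ge C_0L^8/\varepsilon^4$, reaching gap $\varepsilon$ can take $(1+\tau)\,n\,(c_0/\varepsilon)^{L-1}$ rounds. One constrained instance works for all fixed temperatures, and the bound also holds for the greedily decoded page.
- We prove that $(1+\tau)\,n^2(C_0L/\varepsilon)^{L+1}$ rounds always suffice in expectation. The worst-case exponent of $1/\varepsilon$ is therefore $L+O(1)$.
- We show that two assumptions of the lower bound are needed. Setting $\kappa=1$, or halving the temperature in every round, gives a polynomial bound.

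## 2 Related Work

**Policy mirror descent.** The full update of [1] is policy mirror descent with the KL divergence. Its $O(1/K)$ rate is standard, and geometrically increasing step sizes give linear convergence [2, 3]. Johnson et al. [4] prove a matching lower bound for the linear rate in discounted problems. Barua and Khodadadian [5] prove an $\Omega(H^2/\varepsilon)$ lower bound for horizon $H$ and step size $1/H$. These bounds concern updates of all actions and are polynomial in the horizon. Our upper bounds use the log-probability potential of [1–3].

**Updates on sampled actions.** Sampled MuZero [6] and Gumbel planning [7] build improved policies from a subset of the actions. Oliviers and Vinnicombe [8] prove that initial-visit Monte Carlo optimistic policy iteration converges when the actions within each state are updated equally often. They also give counterexamples under exploring starts alone [9]. In our setting, unequal frequencies preserve both monotonicity and convergence, and we measure their cost in rounds. We know of no earlier superpolynomial lower bound for the scored sets of [1].

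**Exponential lower bounds.** Softmax policy gradient can take exponential time with exact gradients [10]. Its updates are weighted by state visitation, whereas ours treat all partial pages alike. Fictitious play and follow-the-regularized-leader can take exponential time in potential games [11, 12]. There, an action must repay its accumulated disadvantage before it is played. We use the same inertia, and our upper-bound recursion resembles the one in [12]. By (1), inertia alone causes no exponential delay on a page tree, so the delay must come from the scored sets. Using small improvements to postpone a large one also recalls the deceleration lanes in lower bounds for policy iteration [13, 14].

## 3 Methodology

We first define the update and explain how one position multiplies a delay. We then outline the instance and state the bounds.

### 3.1 Problem formulation

We fix one request. A page is a sequence $x=(a_1,\ldots,a_L)$ of distinct candidates, and constraints determine which pages are feasible. For a partial page $s$, the legal set $\mathcal A(s)$ consists of the candidates that follow $s$ in some feasible page. We assume $|\mathcal A(s)|\le n$. Each feasible page has a score $r(x)\in[0,1]$, and $r^*$ is the largest score.

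Let $\pi_k$ be the generator in round $k$, with $\pi_0(\cdot\mid s)$ uniform on $\mathcal A(s)$. Let $V_k(s)$ be the expected score when $\pi_k$ completes $s$, and put $Q_k(s,a)=V_k((s,a))$. The expected page score $J(\pi_k)$ is $V_k$ at the empty page.

The scored set $S_k(s)$ contains the top $\kappa$ candidates under $\pi_k(\cdot\mid s)$, with ties broken by a fixed order of the candidates. It also contains $\kappa_{\mathrm r}\ge1$ of the remaining legal candidates, drawn uniformly and afresh in each round. If $|\mathcal A(s)|\le\kappa+\kappa_{\mathrm r}$, all legal candidates are scored.

The exact partial update of [1] acts at every partial page. Unscored candidates keep their probabilities, and each $a\in S_k(s)$ receives

$$
\begin{aligned}
\pi_{k+1}(a\mid s)&=\pi_k(a\mid s)\,e^{(Q_k(s,a)-W_k(s))/\tau},\\
W_k(s)&=\tau\log\frac{\sum_{c\in S_k(s)}\pi_k(c\mid s)\,e^{Q_k(s,c)/\tau}}{\sum_{c\in S_k(s)}\pi_k(c\mid s)}.
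\end{aligned}\tag{2}
$$

The scored sets are the only source of randomness. We write $K_\varepsilon$ for the first round with $J(\pi_k)\ge r^*-\varepsilon$. The greedy page takes the top candidate at each position. All constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $\kappa$ and $\kappa_{\mathrm r}$.

### 3.2 Blocking the best candidate

This subsection and the next are informal. Consider a partial page with $w$ legal candidates, which we call a *junction*. A candidate outside the top $\kappa$ is scored with probability $p\approx\kappa_{\mathrm r}/w$. Candidate scores rise as the generator improves at later positions. We arrange for them to follow Table 1, up to a common shift.

| Candidate | Number | Early score | Late score | Time of change |
|---|---|---|---|---|
| Anchor | $\kappa-1$ | $0$ | $0$ | never |
| Blocker | $1$ | of order $-1/w$ | just above $p\Delta$ | between $T$ and $2T$ |
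| Prize | $1$ | at most $-1/w$ | up to $\Delta$ | after $4T$ |
| Filler | $w-\kappa-1$ | $-1$ | $-1$ | never |

*Table 1: Candidate scores at a junction.*

The anchors fill all but one of the top $\kappa$ places. We call the remaining place the *slot*. The *debt* of another candidate is $\tau$ times its log-probability deficit against an anchor. The slot goes to the candidate with the smallest debt.

Until round $T$, each turn in the slot increases the holder's debt, so all debts reach order $T/w$. The blocker then becomes slightly better than the anchors and takes the slot. When the prize later becomes much better, it is scored only at rate $p$. It repays about $p\Delta$ per round at most, which is less than the blocker repays. The blocker therefore keeps the slot, and the anchors stay on top for about

$$
\frac{T/w}{p\Delta}\approx\frac{T}{\kappa_{\mathrm r}\Delta}
$$

rounds. The junction multiplies the delay by order $1/\Delta$ and reduces the gap by only about $1/w$.

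### 3.3 Instance construction

**The main chain.** We nest $L-2$ junctions with $\Delta$ of order $\varepsilon$. Each one is the prize of the junction above it.

**Clocks.** A blocker must improve at a prescribed, exponentially late round. We build such *clocks* from junctions with $\Delta$ of order $1/w$. Each level adds a relative timing error of order $1/L$, so the total error stays bounded.

**Base blocks.** The recursion starts from a block with two positions. Its first position chooses between a safe item and a branch with a few good items among many bad ones. The branch accumulates debt while the bad items are being drawn, and takes a predictable time to repay it. This time is proportional to $1/(1-e^{-1/\tau})$. Junctions only multiply times, so one instance serves every temperature.

### 3.4 Properties of the update

**Two top candidates allow an exponential delay.** Our main result rules out any bound polynomial in $L$, $n$, $\tau$ and $1/\varepsilon$.

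**Proposition 1 (Lower bound).** *Fix $\kappa\ge2$ and $\kappa_{\mathrm r}\ge1$. There are constants $c_0,C_0>0$ with the following property. Let $L\ge3$, $0<\varepsilon\le c_0$ and $n\ge C_0L^8/\varepsilon^4$. There is an instance with page length $L$, legal sets of size at most $n$ and at most $2^Ln$ feasible pages such that, for every $\tau>0$, the following holds with probability at least $1-e^{-L}$. In every round*

$$
k\le(1+\tau)\,n\,(c_0/\varepsilon)^{L-1},
$$

*both $J(\pi_k)$ and the score of the greedy page are below $r^*-\varepsilon$.*

The proof is in Appendices A.2–A.5. The delay is exponential already at a constant gap. For $\varepsilon\le c_0/4$, the number of rounds exceeds the number of feasible pages. Tuning a fixed temperature to the instance does not help.

**The exponent is correct up to an additive constant.** A top candidate cannot owe more than the least-scored candidate below it. This limits the delay that one position can add.

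**Proposition 2 (Upper bound).** *Fix $\kappa,\kappa_{\mathrm r}\ge1$. There is a constant $C_0$ such that every instance, every $\tau>0$ and every $\varepsilon\in(0,1)$ satisfy*

$$
\mathbb E K_\varepsilon\le(1+\tau)\,n^2\,(C_0L/\varepsilon)^{L+1}.
$$

The proof is in Appendix A.6. Fix $L$ and $\tau$, and take the smallest $n$ allowed in Proposition 1. For $\kappa\ge2$, the worst-case value of $\mathbb EK_\varepsilon$ then lies between the orders $\varepsilon^{-(L+3)}$ and $\varepsilon^{-(L+9)}$.

**The delay needs a runner-up and persistent debts.** If $\kappa=1$, there is no slot for a blocker. If the temperature falls geometrically, old debts become negligible.

**Proposition 3 (Polynomial cases).** *For every instance, $\kappa_{\mathrm r}\ge1$ and $\tau>0$, the following hold.*

1. *If $\kappa=1$, then $\mathbb E[r^*-J(\pi_K)]=O\big(L\sqrt{(1+\tau)n^3/K}\big)$ for all $K\ge1$.*
2. *For any $\kappa\ge1$, if round $k$ uses temperature $2^{-k}\tau$, then $\mathbb EK_\varepsilon=O\big((1+\tau)n^2L^3/\varepsilon^2\big)$ for all $\varepsilon\in(0,1)$.*

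The proof is in Appendix A.7. These rates mark the limits of Proposition 1 and are not optimized. On the hard instance with polynomial $n$, lowering $\kappa$ to one scores fewer candidates and needs exponentially fewer rounds.

## 4 Conclusion

Partial scoring preserves improvement in each round, but for $\kappa\ge2$ and a fixed temperature it does not preserve a polynomial rate. The worst-case exponent of $1/\varepsilon$ grows from $1$ to $L+O(1)$.

This is a worst-case statement about the exact update. It does not cover sampled completions or parametric fitting, and our instances have far more candidates per position than the benchmarks of [1]. It remains open whether the delay occurs with $O(L)$ candidates, and whether the factor $L^{L+1}$ in Proposition 2 is needed.

## References

[1] C. Qiu, Z. Hua, Q. Xu, J. Zhang, S. Hua, R. Mao, and L. Simon. Learning Generative Ranking Policies for Whole-Page Optimization. arXiv:2611.25527, 2026.

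[2] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan. On the Theory of Policy Gradient Methods: Optimality, Approximation, and Distribution Shift. JMLR, 2021.

[3] L. Xiao. On the Convergence Rates of Policy Gradient Methods. JMLR, 2022.

[4] E. Johnson, C. Pike-Burke, and P. Rebeschini. Optimal Convergence Rate for Exact Policy Mirror Descent in Discounted Markov Decision Processes. arXiv:2302.11381, 2023.

[5] A. Barua and S. Khodadadian. Nearly Minimax-Optimal Sample Complexity of Natural Policy Gradient with a Matching Information-Theoretic Lower Bound. arXiv:2611.28628, 2026.

[6] T. Hubert et al. Learning and Planning in Complex Action Spaces. arXiv:2104.06303, 2021.

[7] I. Danihelka, A. Guez, J. Schrittwieser, and D. Silver. Policy Improvement by Planning with Gumbel. ICLR, 2022.

[8] O. Oliviers and G. Vinnicombe. Convergence of Monte Carlo Optimistic Policy Iteration: Beyond Uniform State-Action Updates. arXiv:2606.10580, 2026.

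[9] O. Oliviers and G. Vinnicombe. Exploring Starts Are Not Enough: Counterexamples and a Fix for Monte Carlo Exploring Starts. arXiv:2606.15247, 2026.

[10] G. Li, Y. Wei, Y. Chi, and Y. Chen. Softmax Policy Gradient Methods Can Take Exponential Time to Converge. arXiv:2102.11270, 2021.

[11] I. Panageas, N. Patris, S. Skoulakis, and V. Cevher. Exponential Lower Bounds for Fictitious Play in Potential Games. NeurIPS, 2023.

[12] I. Anagnostides, I. Panageas, N. Patris, and T. Sandholm. (Doubly) Exponential Lower Bounds for Follow the Regularized Leader in Potential Games. arXiv:2601.23248, 2026.

[13] O. Friedmann. An Exponential Lower Bound for the Parity Game Strategy Improvement Algorithm as We Know It. LICS, 2009.

[14] J. Fearnley. Exponential Lower Bounds for Policy Iteration. ICALP, 2010.

## A Proofs for Section 3

### A.1 Basic identities

We drop the partial page from the notation when it is fixed. Put $\sigma=\kappa+\kappa_{\mathrm r}$ and $\theta=1-e^{-1/\tau}$, so that

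$$
\max(1,\tau)\le1/\theta\le1+\tau .
$$

The *past* in round $k$ consists of all earlier draws. It determines $\pi_k$.

**Lemma 1 (One update).** *Let $m=\pi_k(S_k)$. Let $\bar Q$ and $\bar Q'$ be the means of $Q_k$ under $\pi_k$ and $\pi_{k+1}$, both conditioned on $S_k$, and put $I_k=m(\bar Q'-\bar Q)$. Then*

$$
\bar Q\le W_k\le\bar Q',\qquad V_{k+1}\ge V_k+I_k\ge V_k .
$$

*If scores lie in $[0,1]$, then also $I_k\ge\theta\sum_{c\in S_k}\pi_k(c)(Q_k(c)-\bar Q)^2$.*

*Proof.* Let $\nu$ be $\pi_k$ conditioned on $S_k$, and let $\phi(\lambda)=\log\mathbb E_\nu e^{\lambda Q_k}$. Then $\bar Q=\phi'(0)$, $W_k=\tau\phi(1/\tau)$ and $\bar Q'=\phi'(1/\tau)$. Convexity gives the first claim. Backward induction over positions gives $Q_{k+1}\ge Q_k$, and hence $V_{k+1}\ge\sum_c\pi_{k+1}(c)Q_k(c)=V_k+I_k$.

Finally, $\phi''(\lambda)$ is the variance of $Q_k$ under the distribution proportional to $\nu e^{\lambda Q_k}$. For scores in $[0,1]$, that distribution is at least $e^{-\lambda}\nu$. Thus $\phi''(\lambda)\ge e^{-\lambda}\phi''(0)$, and we integrate over $[0,1/\tau]$. ∎

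The monotonicity of $V_k$ is the partial-scoring guarantee of [1]. The next tool is standard.

**Lemma 2 (Concentration).** *Let $X_j\in[0,1]$ be adapted, with conditional means $m_j$. Let $0<\lambda\le1$ and $x>0$. With probability at least $1-2e^{-\lambda x}$, every $k$ satisfies*

$$
\Big|\sum_{j<k}(X_j-m_j)\Big|\le\lambda\sum_{j<k}m_j+x .
$$

*Proof.* Since $e^y\le1+y+y^2$ for $|y|\le1$, both processes $\exp\big(\pm\lambda\sum_{j<k}(X_j-m_j)-\lambda^2\sum_{j<k}m_j\big)$ are supermartingales. Apply the maximal inequality for nonnegative supermartingales. ∎

**Coins.** If $|\mathcal A(s)|>\sigma$, put $p_s=\kappa_{\mathrm r}/(|\mathcal A(s)|-\kappa)$. When $c$ is outside the top $\kappa$, let $\xi_k(c)$ indicate that it is drawn in round $k$. Otherwise, let $\xi_k(c)$ be an auxiliary independent coin of bias $p_s$. If $|\mathcal A(s)|\le\sigma$, put $p_s=1$ and $\xi_k(c)=1$.

Given the past, $\xi_k(c)$ has mean $p_s\ge1/n$. The candidate is scored whenever $\xi_k(c)=1$, and outside the top $\kappa$ it is scored only then. We write $N_k(c)=\sum_{j<k}\xi_j(c)$.

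### A.2 Parameters and blocks

Appendices A.2–A.5 assume $\kappa\ge2$ and use scores in $[-2,1]$. We rescale at the end.

We choose a large constant $C_1$, then a much larger constant $C_2$, and a small constant $\varepsilon_0$. The implicit constants in Lemmas 3–6 do not depend on these choices. Assume that $\varepsilon\le\varepsilon_0$ and that $1/\varepsilon$ is a power of two. Let $1/\beta$ be the power of two in $[C_2L,2C_2L)$, and set

$$
M=\frac1{\beta\varepsilon},\quad w=\frac1{\beta^2\varepsilon},\quad p=\frac{\kappa_{\mathrm r}}{w-\kappa},\quad \zeta=w^{-4},\quad k_0=\lceil w^2/\theta\rceil .
$$

Fix a number $t_0\ge w^4$ and put $T_0=\lceil t_0/\theta\rceil$. A *time* is a number $T=2^iT_0$ with integer $i\ge0$. We repeatedly use

$$
\frac1w\le p\le\frac{2\kappa_{\mathrm r}}w,\qquad \beta\ge w^{-1/2},\qquad T\ge\frac{w^4}\theta,\qquad k_0\le\frac{2T}{w^2}.
$$

A *block* is a rooted tree with scored leaves, possibly at different depths. Its value $v_k$ is $V_k$ at its root. By Lemma 1, $v_k$ is nondecreasing. The generator inside a block evolves without reference to the rest of the tree. Adding a constant to all scores of a block shifts $v_k$ and leaves this evolution unchanged.

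A block *waits until* $T$ if $v_k\le\zeta$ for all $k\le T$. A block with largest score $\Delta$ is a *clock of order $h$ for $T$* if:

- its height is at most $h$, and $(1-C_1\beta)^h\,2/w\le\Delta\le2/w$;
- it waits until $T$, and $v_k\ge-\zeta$ for all $k\ge k_0$;
- $v_k\ge\Delta-3hw^{-6}$ for all $k\ge(1+C_1\beta)^hT$.

We use only orders $h\le L$. For these, $\Delta\ge1/w$, $(1+C_1\beta)^h\le2$ and $3hw^{-6}\le\zeta$.

Each base block and junction below comes with a *good event* about its own draws, which fails with probability $e^{-\Omega(w)}$. Claims about a block are made on the intersection of the good events inside it. The trees and their scores depend on a time $2^iT_0$ only through $i$, so they do not depend on $\tau$.

### A.3 Base blocks

**Lemma 3 (Base block).** *Let $T=2^iT_0$ and $\Delta\in\{2/w,2\varepsilon\}$. There is a block of height two that waits until $T$. Its scores are at least $-1$, its largest score is $\Delta$, and its legal sets have size $O(2^it_0\Delta)$. If $\Delta=2/w$, it is a clock of order two for $T$.*

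*Proof.* Put

$$
\eta=8(\beta+\Delta),\qquad f=\lceil(1+2\eta)\kappa_{\mathrm r}2^it_0\Delta\rceil,\qquad G=\frac f{\kappa_{\mathrm r}\theta}.
$$

Then $f\ge w^3$. Since $1\le\theta T/(2^it_0)\le1+w^{-4}$, we have

$$
(1+\eta)T\Delta\le G\le(1+3\eta)T\Delta.\tag{3}
$$

The root has two children, a leaf of score $0$ and a branch. The branch has $\kappa$ good leaves of score $\Delta$, first in the tie order, and $f$ bad leaves of score $\Delta-1$.

Let $g_k$ be the probability of a bad leaf within the branch, and let $G_k=\sum_{j<k}g_j$. The branch has value $\Delta-g_k$. The root is fully scored, so the log-odds of the branch in round $k$ equal

$$
(k\Delta-G_k)/\tau.\tag{4}
$$

*The sum $G_k$.* Good leaves never lose probability and bad leaves never gain it. Hence the good leaves are always the top $\kappa$. Let $\mu_k$ be the probability of the bad leaves drawn in round $k$. Then $\mu_k\le\kappa_{\mathrm r}/f$ and $\mu_k\le\kappa_{\mathrm r}(1-g_k)$, and $\theta\mu_k$ has conditional mean $g_k/G$. With $d_k=g_k-g_{k+1}$, the update (2) gives

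$$
\theta\mu_k=d_k\Big(1+\frac{(1-\theta)\mu_k}{1-g_k}\Big).\tag{5}
$$

Since $d_k\le\kappa_{\mathrm r}(1-g_k)$, we have

$$
\frac{d_k}{1-g_k}\le(1+\kappa_{\mathrm r})\frac{d_k}{1-g_{k+1}}\le(1+\kappa_{\mathrm r})\log\frac{1-g_{k+1}}{1-g_k}.
$$

These terms sum to $O(\log f)$. Summing (5) therefore gives $\sum_{j<k}\theta\mu_j=1-g_k+O((\log f)/f)$.

Apply Lemma 2 to $X_j=\theta\mu_jf/\kappa_{\mathrm r}$, with $\lambda=\beta/8$ and $x=\beta f/(8\kappa_{\mathrm r})$. Except with probability $e^{-\Omega(w)}$, the last sum is always within $(\beta/8)(1+G_k/G)$ of $G_k/G$. Consequently,

$$
|G_k/G-(1-g_k)|\le\beta\quad\text{for all }k.\tag{6}
$$

We include (6) in the good event.

*Waiting.* By (3) and (6), $g_T\le G_T/T\le2\Delta$. Hence

$$
G_T\ge(1+\eta)(1-2\Delta-\beta)T\Delta\ge(1+\beta)T\Delta .
$$

Since $\beta T\Delta/\tau\ge w^2$, the log-odds (4) in round $T$ are at most $-w^2$. Thus $v_T\le\zeta$, and monotonicity covers all earlier rounds.

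*The remaining clock conditions.* Let $\Delta=2/w$, so that $\eta\le16\beta$. For $k\le k_0$, (5) gives $1-g_k\le(\kappa+k_0\theta\kappa_{\mathrm r})/f\le1/2$. The log-odds in round $k_0$ are then at most $-k_0/(4\tau)\le-w^2/4$. Hence $v_k\ge v_{k_0}\ge-\zeta$ for $k\ge k_0$.

Equation (5) also gives $d_k\ge\theta\mu_k/(1+\kappa_{\mathrm r})$, so

$$
\mathbb Eg_T\le\exp\Big(-\frac T{(1+\kappa_{\mathrm r})G}\Big)=e^{-\Omega(w)}.
$$

By Markov's inequality, we may include $g_T\le w^{-6}$ in the good event. For

$$
k\ge[(1+\beta)(1+3\eta)+\beta]\,T=(1+O(\beta))T,
$$

the log-odds are at least $w^2$ by (3) and (6). Then $v_k\ge\Delta-2w^{-6}$. ∎

### A.4 Junctions

A junction is built from a time $T$ and three inputs:

- a clock of order $h<L$ for $T$, with largest score $\Delta_b$;
- a block that waits until $4T$, with largest score $\Delta_a$;
- a number $\alpha\in[\beta/(2w),1/w]$.

Put $\rho=(1+C_1\beta)^h\le2$ and

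$$
\Delta=\Delta_a-\alpha-\zeta,\qquad \delta=(1+3\beta)p\Delta,\qquad \Sigma=\frac1\alpha+3w,\qquad T'=\frac T{\delta\Sigma}.
$$

We require $1/(2w)\le\Delta\le2\varepsilon$ and $T'\ge8T$. It follows that

$$
w\le\Sigma\le\frac{5w}\beta,\qquad \frac1{2w^2}\le\delta\le\frac{8\kappa_{\mathrm r}\varepsilon}w\le\frac1{4w},\qquad \delta-2\zeta\ge(1+2\beta)p\Delta.\tag{7}
$$

The root has $w$ children. The $\kappa-1$ anchors are leaves of score $0$ and come first in the tie order. The blocker $b$ is the clock with its scores lowered by $\Delta_b-\delta$. The prize $a$ is the second block with its scores lowered by $\alpha+\zeta$. The fillers are leaves of score $-1$.

The largest score of the junction is $\Delta$. A junction lowers scores by at most $2/w$, so every block of height at most $L$ that we build has scores in $[-2,1]$. The candidate scores at the root satisfy

$$
\begin{array}{ll}
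Q_k(a)\le\Delta\ \text{ always}, & Q_k(a)\le-\alpha\ \text{ for }k\le4T,\\
Q_k(b)\le\delta\ \text{ always}, & Q_k(b)\le-1/(2w)\ \text{ for }k\le T,\\
Q_k(b)\ge-3/w\ \text{ for }k\ge k_0,\quad & Q_k(b)\ge\delta-\zeta\ \text{ for }k\ge\rho T.
\end{array}
$$

The good event of the junction is

$$
|N_k(c)-pk|\le\beta pk\quad\text{for all }k\ge T\text{ and }c\in\{a,b\}.\tag{8}
$$

Lemma 2, with $\lambda=\beta/2$ and $x=\beta pT/2$, bounds its failure probability by $e^{-\Omega(w)}$.

**Debts.** For a non-anchor $c$, define

$$
y_k(c)=\tau\log\frac{\pi_k(\text{first anchor})}{\pi_k(c)},\qquad Y_k=\min_cy_k(c).
$$

All debts start at zero. As long as none has been negative, the anchors are tied and lie in the top $\kappa$, and the slot goes to a candidate of debt $Y_k$. In such rounds, (2) gives

$$
y_{k+1}(c)=\begin{cases}y_k(c)-Q_k(c),&c\in S_k,\\ y_k(c)-W_k,&c\notin S_k.\end{cases}\tag{9}
$$

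Call such a round *calm* if $Y_k\ge H:=1+6\tau\log w$. In a calm round, each non-anchor has at most $w^{-6}$ times the probability of an anchor. For scored candidates, this remains true after the update, since $Q_k\le1$. By Lemma 1,

$$
|v_k|\le\zeta\quad\text{and}\quad|W_k|\le\zeta\quad\text{in every calm round}.\tag{10}
$$

**Counting turns in the slot.** Put $\gamma_a=\alpha$, $\gamma_b=1/(2w)$, and $\gamma_c=1$ for fillers. Then $\sum_c1/\gamma_c\le\Sigma$. Let $U$ be a set of non-anchors with smallest debt $Y^U_k$, and let $\zeta'\ge0$. Suppose that in each round $j\in[k,k+\ell)$ the slot holder $c$ lies in $U$ and has $Q_j(c)\le-\gamma_c$, and that no debt in $U$ falls by more than $\zeta'$. Then

$$
Y^U_{k+\ell}\ge Y^U_k+\ell/\Sigma-1-\zeta'\ell.\tag{11}
$$

To see this, add $\zeta'(j-k)$ to the debts in round $j$. The shifted debts in $U$ are nondecreasing, and their minimum stays in an interval of length $D=Y^U_{k+\ell}+\zeta'\ell-Y^U_k$. Each turn of $c$ starts in this interval and raises its shifted debt by at least $\gamma_c$. So $c$ has at most $1+D/\gamma_c$ turns. Summing gives $\ell\le w+D\Sigma$, and $w\le\Sigma$ gives (11).

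**Lemma 4 (Blocking).** *An anchor is the top candidate in all rounds $k\le T'$, and all rounds in $[k_0,T']$ are calm. Hence the junction waits until $T'$, and $v_k\ge-\zeta$ for $k\ge k_0$. Moreover, there is a round $k_2\le(\rho+2\beta)T$ such that $b$ holds the slot throughout $[k_2,T']$.*

*Proof.* *Debts accumulate.* Up to round $T$, all candidate scores are nonpositive, so no debt falls. By (11), $Y_k\ge k/\Sigma-1$ for $k\le T$. Since $k_0/\Sigma\ge\sqrt w/(5\theta)\ge H+1$, all rounds in $[k_0,T]$ are calm.

We will show that

$$
Y_k\ge T/\Sigma-1-\delta(k-T)\quad\text{for }T\le k\le T'.\tag{12}
$$

The right side is at least $\delta T-1\ge H$, so (12) makes these rounds calm. For $k\le4T$, (12) follows by induction from (9), because all candidate scores, and hence $W_k$, are at most $\delta$.

*The blocker takes the slot.* Let $D_k=y_k(b)-Y_k$ and $k_1=\lceil\rho T\rceil\le2T$. Consider the rounds before $k_1$. The quantity $D_k$ rises by at most $3$ in any round, and it is zero when $b$ holds the slot. In a calm round in which $b$ does not hold the slot, (9) and (10) show that it rises by at most $2\zeta+3\xi_k(b)/w$. Therefore

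$$
D_{k_1}\le3+3k_0+4\zeta T+3N_{2T}(b)/w=O(T/w^2).
$$

Let $\ell=\lceil\beta T\rceil$, and suppose that $b$ holds the slot in none of the rounds $k_1,\ldots,k_1+\ell$. Its score is now positive, so its debt rises by at most $\zeta$ per round. Apply (11) to all other non-anchors, with $\zeta'=\zeta$. By (7),

$$
0\le D_{k_1+\ell}\le D_{k_1}+1+2\zeta\ell-\frac\ell\Sigma\le O\Big(\frac T{w^2}\Big)-\frac T{5\varepsilon w^2}.
$$

This is impossible for small $\varepsilon_0$. Hence $b$ holds the slot in some round $k_2\in[\rho T,(\rho+2\beta)T]$. In particular, $k_2\le3T$.

*The blocker keeps the slot.* Let $k_2<k\le T'$. Suppose that in rounds $k_2,\ldots,k-1$ the bound (12) holds and $b$ has the slot. In each of them, the debt of $b$ falls by an amount in $[\delta-\zeta,\delta]$. Every other debt falls by at most $\zeta$, with one exception: in rounds $j\ge4T$ with $\xi_j(a)=1$, the debt of $a$ may fall by up to $\Delta$.

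Thus $y_k(c)-y_k(b)\ge(\delta-2\zeta)(k-k_2)>0$ for every filler $c$, and also for $c=a$ if $k\le4T$. If $k>4T$, then (7) and (8) give

$$
\begin{aligned}
y_k(a)-y_k(b)&\ge(1+2\beta)p\Delta(k-3T)-\Delta\big(N_k(a)-N_{4T}(a)\big)\\
&\ge p\Delta\big[(1+2\beta)(k-3T)-(k-4T)-2\beta k\big]\\
&=(1-6\beta)p\Delta T>0.
\end{aligned}
$$

So $b$ has the strictly smallest debt in round $k$, and $Y_k\ge Y_{k-1}-\delta$. This proves (12) in round $k$ and completes the induction. The claims about $v_k$ follow from (10) and monotonicity. ∎

To use a junction as a clock, we also need an upper bound on its delay.

**Lemma 5 (Release).** *Suppose in addition that the second input is a clock of order $h$ for $4T$, that $\alpha\le8\kappa_{\mathrm r}\beta/w$, and that $T'=MT$. Then $v_k\ge\Delta-3(h+1)w^{-6}$ for all $k\ge(1+O(\beta))\rho T'$.*

*Proof.* Let $x_k=\pi_k(a)$ and $z_k=-\tau\log x_k\ge0$. Initially, $z_0=\tau\log w\le k_0$. The quantity $z_k$ changes only when $a$ is scored, and then by $W_k-Q_k(a)$. This change is always at most $3$. In rounds $k_0\le k\le8T$, it is at most $\alpha+3\zeta$, by (10) and the clock conditions.

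By Lemma 4, $a$ is scored at most $N_{8T}(a)=O(T/w)$ times in $[k_2,8T)$. Since $\beta\alpha T\ge T/(2\varepsilon w^2)\ge k_0$, we obtain

$$
z_{8T}\le4k_0+(\alpha+3\zeta)\big(k_2+O(T/w)\big)\le(1+O(\beta))\rho\alpha T .
$$

From round $8T$ on, $Q_k(a)\ge\Delta-3hw^{-6}\ge\Delta-\zeta$, while all other scores are at most $\delta$. So $x_k$ no longer falls. We count the scorings of $a$ needed to reach $x_k\ge1-w^{-6}$.

First suppose that $a$ is scored and $x_{k+1}\le w^{-2}$. The scored set has probability at least $1/w$, so Lemma 1 gives $W_k\le\delta+\Delta/w$. Then $z_k$ falls by at least $(1-O(\beta))\Delta$. Hence $x_k>w^{-2}$ after at most $(1+O(\beta))\rho\alpha T/\Delta+1$ scorings.

Next consider any later scoring. Since $\kappa\ge2$, the scored set contains a most probable candidate other than $a$. The other scored candidates therefore have total probability $q\ge(1-x_k)/w$. The odds of $a$ against them are multiplied by at least $e^\lambda$, where $\lambda=1/(4w\tau)$. Concavity gives $1-e^{-\lambda}\ge\theta/(4w)$, so

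$$
x_{k+1}-x_k\ge\frac{x_kq(e^\lambda-1)}{x_ke^\lambda+q}\ge x_kq(1-e^{-\lambda})\ge\frac{\theta\,x_k(1-x_k)}{4w^2}.
$$

Thus $O(w^2\log w/\theta)$ further scorings give $x_k\ge1-w^{-6}$. This count is $O(\beta\alpha T/\Delta)$, because $\Delta\le2/w$ implies $\beta\alpha T/\Delta\ge\beta^2T/4\ge w^3/(4\theta)$.

Since $\alpha\Sigma=1+O(\beta)$, we have $\alpha T/\Delta=(1+O(\beta))pT'$. In total, $(1+O(\beta))\rho pT'$ scorings suffice. By (8), at least $(1-\beta)pk-16pT$ scorings occur in $[8T,k)$, and $T\le\beta T'$. So $x_k\ge1-w^{-6}$ once $k\ge(1+O(\beta))\rho T'$. Then $v_k\ge Q_k(a)-3w^{-6}$. ∎

### A.5 Proof of Proposition 1

**Lemma 6 (Clocks).** *For $2\le h\le L$ and every time $T\le(M/4)^{h-1}T_0$, there is a clock of order $h$ for $T$, made of base blocks and junctions, with legal sets of size $O(t_0)$.*

*Proof.* If $T<MT_0$, use Lemma 3 with $\Delta=2/w$. Its legal sets have size $O(Mt_0/w)=O(t_0)$, and a clock of order two also has every larger order. This covers $h=2$.

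Otherwise, induction gives clocks of order $h-1$ for the times $T/M$ and $4T/M$. Use them as the blocker and the prize of a junction. Put

$$
\alpha_0=Mp\Delta_a\in[\beta/w,\,4\kappa_{\mathrm r}\beta/w].
$$

For $\alpha\in[\alpha_0/2,2\alpha_0]$, we have

$$
\Delta=(1-O(\beta))\Delta_a,\qquad \frac1{\delta\Sigma}=(1\pm O(\beta))\,\frac{\alpha}{\alpha_0}\,M .
$$

By continuity, some $\alpha$ in this interval gives $\delta\Sigma=1/M$. This choice does not involve $\tau$, and it meets the requirements of Lemmas 4 and 5. These lemmas show that the junction is a clock of order $h$ for $T$, provided $C_1$ exceeds the implicit constants. ∎

*Proof of Proposition 1.* Let $\Gamma$ be the largest power of two not exceeding $1/(128\kappa_{\mathrm r}\varepsilon)$. Then $2\le\Gamma\le M/4$. For $2\le h\le L$, put $T_h=\Gamma^{h-1}T_0$. We build a block $F_h$ of height $h$ that waits until $4T_h$.

Let $F_2$ be the base block for the time $4T_2$ with $\Delta=2\varepsilon$. Its legal sets have size $O(\Gamma t_0\varepsilon)=O(t_0)$.

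Given $F_h$ with $h<L$, let $F_{h+1}$ be the junction with prize $F_h$, with $\alpha=1/w$, and with a clock of order $h$ for $T_h$ as blocker. Lemma 6 supplies this clock. Along the chain, the largest score stays between $2\varepsilon-2L/w\ge3\varepsilon/2$ and $2\varepsilon$. We have $\Sigma=4w$, so (7) gives

$$
T'\ge\frac{T_h}{32\kappa_{\mathrm r}\varepsilon}\ge4\Gamma T_h=4T_{h+1}\ge8T_h .
$$

By Lemma 4, $F_{h+1}$ waits until $4T_{h+1}$.

Up to round $4T_L$, the block $F_L$ therefore has value at most $\zeta$, and greedy decoding selects an anchor of score $0$. Both are more than $\varepsilon$ below its largest score.

Each junction has two non-leaf children. So $F_L$ contains at most $2^{L-2}$ base blocks and fewer junctions. Since $w\ge C_2^2L^2$, all good events hold with probability at least $1-2^Le^{-\Omega(w)}\ge1-e^{-L}$.

Choose $t_0=c_1n$, with a constant $c_1>0$ so small that every legal set has size at most $n$. The assumption $n\ge C_0L^8/\varepsilon^4$ ensures $t_0\ge w^4$. The tree has at most $2^Ln$ leaves, and

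$$
4T_L\ge2c_1(1+\tau)\,n\,(256\kappa_{\mathrm r}\varepsilon)^{-(L-1)}.
$$

To obtain a page problem, give each position its own $n$ candidates. Assign them to the children of each node in tie order, and extend short paths to length $L$ by forced choices. Declare exactly the resulting paths feasible.

Finally, replace $r$ by $(r+2)/3$. A run at temperature $\tau$ on the new scores is a run at temperature $3\tau$ on the old ones, and all gaps are divided by three. For a general $\varepsilon$, apply the construction to the power of two in $[3\varepsilon,6\varepsilon)$ and adjust $c_0$ and $C_0$. ∎

### A.6 Proof of Proposition 2

Scores now lie in $[0,1]$, and $\kappa\ge1$ is arbitrary. We first show that the normalizer $W_k$ is rarely far from $V_k$.

**Lemma 7 (Normalizer).** *Fix a partial page, and let $u_k$ be its top candidate. With $\Lambda=12\sigma(1+\tau)n$,*

$$
\mathbb E\sum_k(Q_k(u_k)-V_k)^2\le\Lambda,\qquad \mathbb E\sum_k(W_k-V_k)^2\le\Lambda .
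$$

*The same holds for any sequence of temperatures bounded by $\tau$.*

*Proof.* The candidate $u_k$ is scored and has probability at least $1/n$. Lemma 1 gives

$$
(W_k-\bar Q)^2\le W_k-\bar Q\le nI_k,\qquad(\bar Q-Q_k(u_k))^2\le(1+\tau)nI_k .
$$

For a scored $c\ne u_k$, we use $\pi_k(c)\le\pi_k(u_k)$ to get

$$
\begin{aligned}
\pi_k(c)(Q_k(c)-Q_k(u_k))^2&\le2\pi_k(c)(Q_k(c)-\bar Q)^2+2\pi_k(u_k)(Q_k(u_k)-\bar Q)^2\\
&\le2(1+\tau)I_k .
\end{aligned}
$$

At most $\sigma$ candidates are scored, and each legal candidate is scored with conditional probability at least $1/n$. By Jensen's inequality,

$$
(Q_k(u_k)-V_k)^2\le\sum_c\pi_k(c)(Q_k(c)-Q_k(u_k))^2\le2\sigma(1+\tau)n\,\mathbb E[I_k\mid\text{past}].
$$

Lemma 1 also gives $\sum_kI_k\le1$, which proves the first claim. For the second, write $W_k-V_k$ as the sum of $W_k-\bar Q$, $\bar Q-Q_k(u_k)$ and $Q_k(u_k)-V_k$. Its square is at most three times the sum of their squares. ∎

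*Proof of Proposition 2.* Fix an optimal page, with partial pages $s_1,\ldots,s_{L+1}$, and put $\eta=\varepsilon/L$. Let $R_{L+1}=0$. Let $R_t$ be the first round $k\ge R_{t+1}$ with

$$
V_k(s_t)\ge r^*-(L+1-t)\eta .
$$

Then $K_\varepsilon\le R_1$. We bound $\mathbb ER_t$ by backward induction.

Fix $s=s_t$. Let $a$ be the next item of the optimal page, and let $z_k=-\tau\log\pi_k(a)\ge0$. For $R_{t+1}\le k<R_t$, monotonicity gives $Q_k(a)>V_k+\eta$. If $a$ is scored in such a round, then

$$
z_{k+1}-z_k=W_k-Q_k(a)\le W_k-V_k-\eta\le\frac{(W_k-V_k)^2}{2\eta}-\frac\eta2 .
$$

Otherwise $z_k$ is unchanged. The past determines whether $R_{t+1}\le k<R_t$, and $a$ is scored with conditional probability at least $p_s$. Summing and using Lemma 7 gives

$$
\frac{\eta p_s}2\,\mathbb E[R_t-R_{t+1}]\le\mathbb Ez_{R_{t+1}}+\frac\Lambda{2\eta}.\tag{13}
$$

Next we show that every $k$ satisfies

$$
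z_k\le1+\tau\log n+\sigma p_sk+N_k(a).\tag{14}
$$

One scoring raises $-\tau\log\pi_k(c)$ by at most one, so (14) is clear at a fully scored partial page. Otherwise, suppose that $a$ is in the top $\kappa$ in round $j$. Some candidate outside the top $\kappa$ has been scored at most $\sigma j/(|\mathcal A(s)|-\kappa)\le\sigma p_sj$ times. Since $a$ is at least as probable as that candidate, $z_j\le\tau\log n+\sigma p_sj$. The last such round before $k$ adds at most one. After it, or from the start if there is none, $a$ is scored only when its coin equals one. This proves (14).

Wald's identity gives $\mathbb EN_{R_{t+1}}(a)=p_s\mathbb ER_{t+1}$. Substituting (14) into (13) and using $p_s\ge1/n$, we obtain

$$
\mathbb ER_t\le\Big(1+\frac{2(\sigma+1)}\eta\Big)\mathbb ER_{t+1}+O\Big(\frac{(1+\tau)n^2}{\eta^2}\Big).
$$

Unrolling from $R_{L+1}=0$ gives $\mathbb ER_1\le(1+\tau)n^2(C_0/\eta)^{L+1}$. ∎

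### A.7 Proof of Proposition 3

We keep the notation of Appendix A.6.

*One top candidate.* Let $\kappa=1$ and $A_k=Q_k(a)-V_k$. When $a$ is scored, $z_k$ changes by $(W_k-V_k)-A_k$. Since $z_K\ge0$, Lemma 7 and the Cauchy–Schwarz inequality give

$$
\mathbb E\sum_{k<K}\mathbf 1\{a\in S_k\}A_k\le\tau\log n+\sqrt{K\Lambda}.
$$

The conditional probability of scoring $a$ is exactly $p_s$ unless $a=u_k$. Hence

$$
p_sA_k\le\Pr(a\in S_k\mid\text{past})\,A_k+|Q_k(u_k)-V_k| .
$$

A second use of Lemma 7 gives $\mathbb E\sum_{k<K}A_k\le n(\tau\log n+2\sqrt{K\Lambda})$. Over the $L$ positions of the optimal page, the quantities $A_k$ telescope to $r^*-J(\pi_k)$. By monotonicity,

$$
\mathbb E[r^*-J(\pi_K)]\le\frac{Ln(\tau\log n+2\sqrt{K\Lambda})}K .
$$

This proves the first claim for $K\ge(1+\tau)n$. For smaller $K$, the claim holds because the gap is at most one.

*Halving the temperature.* Put $z_k=-2^{-k}\tau\log\pi_k(a)\ge0$. Then

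$$
2z_{k+1}=z_k+\mathbf 1\{a\in S_k\}(W_k-Q_k(a)).
$$

It follows that $z_k\le1+\tau\log n$ for all $k$. Since $z_{k+1}\le2z_{k+1}$, the derivation of (13) still applies. It gives $\mathbb E[R_t-R_{t+1}]=O((1+\tau)n^2/\eta^2)$. Summing over the $L$ positions proves the second claim. ∎
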